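# Lossy Compression with Source-Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based compression communicates a noisy copy of the data, using a noise process that does not depend on the data distribution. We ask for which distortion measures this can be nearly optimal, and which noise should be used. We answer both questions for additive distortions on finite alphabets, in the worst case over sources and block lengths, with rate measured by mutual information. The answer is governed by one number $\kappa\in[1,\infty]$, which measures how well the Bayes risk of the distortion can be approximated by a mutual information. If the rate may exceed that of the best source-specific code by a factor $1+\varepsilon$, then the best source-independent channel multiplies the distortion by a factor between $1+\kappa/(2\varepsilon)$ and $\kappa+\kappa/(2\varepsilon)$. The lower bound covers every fixed encoder transform followed by any kind of noise. For logarithmic loss the bounds coincide and masking is optimal. For every metric distortion $d$, we show that $\kappa=2c^2$, where $c$ is the least distortion of an embedding of $\sqrt d$ into Euclidean space. Gaussian diffusion applied to that embedding is then within a factor $1+2\varepsilon$ of the best source-independent channel and achieves perfect realism.

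## 1 Introduction

We study lossy compression in which information is discarded without regard to the data distribution. The motivating example is DiffC (Theis et al., 2022). Its sender communicates pixels corrupted by Gaussian noise, and a generative model is used only to code and to denoise the result. Theis et al. found this to be competitive with learned transform coding, and asked what this implies about the role of the encoder transform.

Their analysis concerns Gaussian noise and squared error, and both are choices. Diffusion models can also be built from masking or other corruptions, and they can operate in a feature space. Applications may care about absolute error, token accuracy or a perceptual metric. This leads to a general question. *For which distortions does one noise process serve all sources, and what is that process?*

In Section 3 we formalize the question and describe a family of forward processes. In Section 4 we show that this family is optimal among all source-independent channels, up to a factor that tends to one with the permitted excess rate (Theorem 1). The loss is determined by a quantity $\kappa$ which is defined on a single letter, although sources and channels may have arbitrary memory. The main work is the converse.

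We then compute $\kappa$ for all metrics, and its worst case for every squared norm (Theorem 2). In these cases the loss is a classical invariant of metric geometry. For metrics, the only job of a fixed encoder transform is to make the distortion as Euclidean as possible, after which Gaussian noise suffices. Where this cannot be done, no other source-independent noise helps. A loss of order $\kappa$ remains even if a sublinear number of bits, such as a noise level, is tuned to the source (Theorem 3).

Bold capitals denote random strings $\mathbf X=(X_1,\dots,X_n)$, and $\mathbf X_T$ is the substring indexed by $T$. Information is measured in nats.

## 2 Related work

Ho et al. (2020) considered an idealized diffusion code. Theis et al. (2022) studied it under a realism constraint and compared isotropic with optimized noise for Gaussian sources. Later work implemented the method with pretrained models (Vonderfecht and Liu, 2025), replaced Gaussian by uniform noise (Yang et al., 2025), and varied the decoder to trade distortion for realism (Wang et al., 2026). Yang and Mandt (2026) give a review. These works study particular forward processes, whereas we optimize over all of them.

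Classical guarantees for source-independent channels are additive. Dithered quantization loses a bounded number of bits per dimension (Ziv, 1985; Zamir and Feder, 1992). Zamir (1996) bounded the rate loss in the problem of Wyner and Ziv (1976) for difference distortions, obtaining half a bit per dimension for squared error. Such bounds say little when the total rate is far below one bit per dimension. Our bounds are multiplicative and do not depend on the block length.

Our upper bound uses identities between information and estimation error. These are known for Gaussian channels (Guo et al., 2005), erasure channels (Ashikhmin et al., 2004), Poisson channels (Atar and Weissman, 2012) and Lévy channels (Jiao et al., 2017). That literature starts from a channel and derives a loss function. We start from an arbitrary loss function and show that an approximate identity of this kind is also *necessary*. For squared error, the upper bound is an easy combination of known facts and serves here only as an example.

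The converse uses the less noisy order of Körner and Marton (1977), a change of measure as in Verdú and Han (1994), and a direct-sum argument in the style of Bar-Yossef et al. (2004). Closest in spirit are Andoni et al. (2010, 2018), who derived communication lower bounds from non-embeddability and showed that sketching and embedding are equivalent for norms. Their task is to estimate a distance. Ours is to reconstruct a source, the distortion need not be a metric, and the leading constant is exact.

## 3 Lossy compression with source-independent noise

Let $\mathcal X$ be a finite alphabet, let $\hat{\mathcal X}$ be any set, and let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ satisfy $\inf_{\hat x}d(x,\hat x)=0$ for every $x$. A letter may be a pixel, a token or a whole patch. Distortion is summed over letters. On the simplex $\Delta$ of distributions on $\mathcal X$, define the Bayes risk

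$$U(\pi)=\inf_{\hat x}\ \mathbb E_{X\sim\pi}[d(X,\hat x)].$$

It is concave and vanishes at point masses. It is also continuous, since an infimum of linear functions is upper semicontinuous and a finite concave function on a polytope is lower semicontinuous. We assume $U\not\equiv0$. The least distortion achievable from an observation $Y$ is

$$D[\mathbf X\mid Y]=\sum_{i=1}^n\mathbb E\,U(P_{X_i\mid Y}).$$

A source $\mathbf X$ on $\mathcal X^n$ is *$(R,\delta)$-compressible* if some $Z$ satisfies $I[\mathbf X;Z]\le R$ and $D[\mathbf X\mid Z]\le\delta$. The letters may be arbitrarily dependent.

**Definition 1.** For $\varepsilon>0$, let $L(\varepsilon)$ be the infimum of all $L$ with the following property. For every $n$ and all $R,\delta>0$ there is one channel from $\mathbf X$ to $Y$ such that every $(R,\delta)$-compressible source satisfies

$$I[\mathbf X;Y]\le(1+\varepsilon)R,\qquad D[\mathbf X\mid Y]\le L\delta. \tag{1}$$

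The channel may depend on $n$, $R$ and $\delta$, and it may process all letters jointly. As in DiffC, the source distribution is available for coding and denoising. With shared randomness, $Y$ can be communicated at a cost of $I[\mathbf X;Y]$ plus a logarithmic term (Li and El Gamal, 2018), so we use mutual information as the rate.

We now describe the forward processes. Fix a channel $W$ from $\mathcal X$ to a finite set and an intensity $\nu\ge0$. Each letter $X_i$ emits independent samples from $W(\cdot\mid X_i)$ at the times of its own Poisson process of rate $\nu$. Let $Y_s$ be the record of emissions up to time $s$. Decreasing $s$ deletes emissions, which is a Markov corruption process.

Let $I(\pi,W)$ be the mutual information across $W$ with input distribution $\pi$. We call

$$\iota(\pi)=\nu\,I(\pi,W)$$

an *information function*. Information functions are concave. They form a convex cone, since one can choose between two channels at random and reveal the choice.

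During $[s,s+h]$, a single emission occurs, from letter $i$, with probability $\nu h+O(h^2)$. Several emissions occur with probability $O(h^2)$ and carry at most $n\ln|\mathcal X|$ nats. The chain rule therefore gives

$$I[\mathbf X;Y_s]=\int_0^s\sum_i\mathbb E\,\iota(P_{X_i\mid Y_r})\,dr. \tag{2}$$

Gaussian diffusion is a limiting case. For $F:\mathcal X\to\mathbb R^M$ write $\operatorname{Var}_\pi F=\mathbb E_\pi|F-\mathbb E_\pi F|^2$, where $|\cdot|$ is the Euclidean norm. The channel $W(\pm\mid x)=(1\pm hF_j(x))/2$ has $I(\pi,W)=\frac{h^2}2\operatorname{Var}_\pi F_j+O(h^3)$. Hence $\operatorname{Var}_\pi F$ is a uniform limit of information functions. Moreover, if $Y_s$ consists of the vectors $\sqrt2\,sF(X_i)$ plus independent standard Brownian motions, then Eq. 2 holds exactly with $\iota(\pi)=\operatorname{Var}_\pi F$ (Guo et al., 2005).

## 4 A rate-distortion analysis

### 4.1 Squared error and logarithmic loss

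Suppose first that $U=\iota$. This holds for squared error with Gaussian noise. It also holds for the logarithmic loss $d(x,\hat x)=-\ln\hat x(x)$, where $\hat x$ is a positive probability vector. In that case $U$ is the entropy, $W$ is the identity and $\nu=1$, so each letter is masked with probability $e^{-s}$.

Let $Z$ witness that $\mathbf X$ is $(R,\delta)$-compressible, and generate $Y_s$ from $\mathbf X$ independently of $Z$. Applying Eq. 2 conditionally on $Z$ and using concavity,

$$I[\mathbf X;Y_s]\le I[\mathbf X;Z]+I[\mathbf X;Y_s\mid Z]\le R+s\sum_i\mathbb E\,\iota(P_{X_i\mid Z}). \tag{3}$$

The right-hand side is at most $R+s\delta$. Draw $s$ uniformly from $[0,s_*]$ with $s_*=2\varepsilon R/\delta$, and set $Y=(s,Y_s)$. The rate is at most $(1+\varepsilon)R$. By Eq. 2, the distortion is

$$\frac{I[\mathbf X;Y_{s_*}]}{s_*}\le\Big(1+\frac1{2\varepsilon}\Big)\delta.$$

### 4.2 General distortions

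In general $U$ is not an information function, and we measure how far it is from being one.

**Definition 2.** Let $\kappa$ be the infimum of all $k>0$ such that, for every $\eta>0$, some information function satisfies

$$\iota\le U+\eta\quad\text{and}\quad U\le k\iota+\eta\quad\text{on }\Delta. \tag{4}$$

If there is no such $k$, let $\kappa=\infty$. Note that $\kappa\ge1$.

**Theorem 1.** *For every distortion as in Section 3 and every $\varepsilon>0$,*

$$1+\frac{\kappa}{2\varepsilon}\ \le\ L(\varepsilon)\ \le\ \kappa+\frac{\kappa}{2\varepsilon}.$$

*In particular, $L(\varepsilon)$ is finite if and only if $\kappa$ is finite, and $\lim_{\varepsilon\to0}2\varepsilon L(\varepsilon)=\kappa$.*

*Proof.* See Appendix A. ∎

The upper bound uses only the processes of Section 3, stopped at a random time. Transforming the letters jointly can therefore improve the worst-case distortion by a factor of at most $1+2\varepsilon$. When $\kappa=1$ it cannot improve it at all, so the schemes of Section 4.1 are exactly optimal.

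The sources in the converse have two kinds of letters. *Texture* letters are random, but ignoring them costs little. *Content* letters are costly to ignore, but are so dependent that $R$ nats describe them all. A source-specific code sends only the content. A source-independent channel does not know which letters are which, so it conveys content only by also paying for texture. Convex duality supplies the two distributions for which this trade is least favorable.

### 4.3 Metric distortions

The *Euclidean distortion* of a finite metric space $(\mathcal X,\rho)$ is the least $c$ for which some map $F$ into Euclidean space satisfies

$$\rho(x,x')/c\le|F(x)-F(x')|\le\rho(x,x')\quad\text{for all }x,x'.$$

**Theorem 2.** *In (a) and (b), let $\hat{\mathcal X}=\mathcal X$, and let $c$ be the Euclidean distortion of $(\mathcal X,\sqrt d)$, attained by $F$.*

*(a) If $d$ is a metric, then $\kappa=2c^2$.*

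*(b) If $\sqrt d$ is a metric, then $c^2/2\le\kappa\le2c^2$.*

*(c) If $d(x,\hat x)=\|x-\hat x\|^2$ for a norm on $\hat{\mathcal X}=\mathbb R^M$, then the supremum of $\kappa$ over finite $\mathcal X\subset\mathbb R^M$ is the squared Banach–Mazur distance from this norm to the Euclidean norm.*

*In (a) and (b), Gaussian diffusion applied to $F(X_1),\dots,F(X_n)$ and stopped at a random time achieves Eq. 1 with $L=2c^2(1+\frac1{2\varepsilon})$. This remains true when the reconstruction is a posterior sample, and so has exactly the distribution of $\mathbf X$.*

*Proof.* See Appendix B. ∎

Thus, for every metric, DiffC with a fixed letterwise embedding, a randomized noise level and ancestral sampling is within a factor $1+2\varepsilon$ of the best source-independent scheme. This includes schemes that ignore realism.

### 4.4 Tuning the noise to the source

In practice, a noise level or schedule may be chosen after inspecting the source. The next result shows that this does not remove the dependence on $\kappa$.

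**Theorem 3.** *Modify Definition 1 by allowing, for each $(n,R,\delta)$, a menu of at most $Q_n$ channels, where $\ln Q_n=o(n)$. A channel is selected from the menu, possibly at random, with full knowledge of the source distribution, and the selection is revealed to the receiver. Then every achievable $L$ satisfies*

$$L\ge1+\frac{\kappa}{4(1+\varepsilon)}.$$

*Proof.* See Appendix C. ∎

The sources used in this proof have $R$ and $\delta$ proportional to $n$, so the loss is not caused by rates that vanish per letter.

## 5 Examples

| Distortion | $\kappa$ | Process giving the upper bound |
|---|---|---|
| Squared error of Euclidean features | $1$ | Gaussian noise on the features |
| Logarithmic loss | $1$ | Masking |
| $x\ln(x/\hat x)-x+\hat x$, with $x\ge0$, $\hat x>0$ | $1$ | Poisson counts |
| Hamming distance | $2$ | Gaussian noise on one-hot vectors |
| Absolute error on $\{1,\dots,q\}$ | $2$ | Gaussian noise on $(1_{x>1},\dots,1_{x>q-1})$ |
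| Worst metric on $q$ points | $\Theta(\ln q)$ | Gaussian noise on an embedding |
| Squared $\ell_p$ norm on $\mathbb R^M$, worst alphabet | $M^{\lvert1-2/p\rvert}$ | Isotropic Gaussian noise |
| $1_{\lvert x-\hat x\rvert>1}$ on $\{1,\dots,q\}$, $q\ge4$ | $\infty$ | None |

In the third row, $U(\pi)=\mathbb E[X\ln X]-\mathbb E X\ln\mathbb E X$. This is the uniform limit of $I(\pi,W_h)/h$ as $h\to0$, where $W_h$ outputs a Bernoulli variable with mean $hx$. In the fourth and fifth rows, $c=1$.

For the sixth row, every metric on $q$ points embeds in $\ell_1$ with distortion $O(\ln q)$, and $\ell_1$ distances are squared Euclidean distances. The Poincaré inequality of a bounded-degree expander gives the matching lower bound (Bourgain, 1985; Linial et al., 1995). The seventh row uses the classical Banach–Mazur distance $M^{|1/2-1/p|}$. The last row is verified in Appendix B.

## 6 Discussion

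Whether compression can use source-independent noise is decided by the distortion measure. It is possible at bounded loss precisely when the Bayes risk is comparable to a limit of mutual informations, and the approximating channel tells us which forward process to use. Gaussian noise is nearly optimal for all metrics, including discrete ones. Masking is optimal for logarithmic loss. For a hard error tolerance, no source-independent channel has bounded loss.

These are worst-case statements. The sources in the converse are artificial and require long blocks, and natural data may suffer a much smaller loss. We also assumed a perfect model and ignored computation. Two questions remain open: the exact value of $L(\varepsilon)$ at fixed $\varepsilon$ when $1<\kappa<\infty$, and the sharp constant in Theorem 3.

## References

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
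- A. Andoni, T. S. Jayram, and M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. *SODA*, 2010.
- A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.
- A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- R. Atar and T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inf. Theory*, 2012.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.
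- B. Fuglede and F. Topsøe. Jensen–Shannon divergence and Hilbert space embedding. *ISIT*, 2004.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- J. Jiao, K. Venkat, and T. Weissman. Relations between information and estimation in discrete-time Lévy channels. *IEEE Trans. Inf. Theory*, 2017.
- A. H. Kaspi. Two-way source coding with a fidelity criterion. *IEEE Trans. Inf. Theory*, 1985.
- J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
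- L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.
- J. Vonderfecht and F. Liu. Lossy compression with pretrained diffusion models. arXiv:2501.09815, 2025.
- Y. Wang, S. Bi, and Y.-J. A. Zhang. Training-free rate-distortion-perception traversal with diffusion. arXiv:2603.04005, 2026.
- A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- Y. Yang and S. Mandt. Advances in diffusion-based generative compression. arXiv:2601.18932, 2026.
- Y. Yang, J. Will, and S. Mandt. Progressive compression with universally quantized diffusion models. *ICLR*, 2025.
- R. Zamir. The rate loss in the Wyner–Ziv problem. *IEEE Trans. Inf. Theory*, 1996.
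- R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 1992.
- J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory*, 1985.

## A Proof of Theorem 1

### A.1 Duality

The first lemma produces two kinds of side information, $A$ and $B$. Every channel is at least as cheap to communicate given $B$ as given $A$, yet $B$ leaves more than $k$ times as much distortion.

**Lemma 1.** *Let $0<k<\kappa$. There are random variables $X\in\mathcal X$ and $A,B\in\Delta$, with $P_{X\mid A}=A$ and $P_{X\mid B}=B$, such that $u_A=\mathbb E\,U(A)$ and $u_B=\mathbb E\,U(B)$ satisfy $u_B>ku_A>0$, and*

$$I[X;Y\mid B]\le I[X;Y\mid A] \tag{5}$$

*whenever $Y$ is conditionally independent of $(A,B)$ given $X$.*

*Proof.* For some $\eta>0$, Eq. 4 has no solution. In $C(\Delta)^2$, the convex set of pairs $(\iota-U,\ U-k\iota)$ is then disjoint from the open convex set $\{(f_1,f_2):\max f_1<\eta,\ \max f_2<\eta\}$.

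The Hahn–Banach and Riesz theorems give a nonzero separating pair of measures $(\alpha,\beta)$. Both are nonnegative, because the open set is stable under subtracting nonnegative functions. Hence, for every information function,

$$\int(\iota-U)\,d\alpha+\int(U-k\iota)\,d\beta\ \ge\ \eta\,(\alpha(\Delta)+\beta(\Delta))>0.$$

Taking $\iota=0$ gives $\int U\,d\beta>\int U\,d\alpha$. Scaling $\iota$ up gives $k\int\iota\,d\beta\le\int\iota\,d\alpha$. After replacing $\beta$ by $k\beta$, we have

$$\int U\,d\beta>k\int U\,d\alpha,\qquad\int\iota\,d\beta\le\int\iota\,d\alpha\quad\text{for all }\iota.$$

Adding a small multiple of $\beta$ to $\alpha$ preserves both relations and ensures $\int U\,d\alpha>0$.

Since $U$ and all $\iota$ vanish at the vertices of $\Delta$, we may add mass there until $\int\pi\,d\alpha=\int\pi\,d\beta$. The total masses then agree, and we normalize them to one. Drawing $A\sim\alpha$ and then $X\sim A$ gives the same law of $X$ as drawing $B\sim\beta$ and then $X\sim B$. Couple the two constructions through $X$.

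For a channel $W$ from $X$ to $Y$, we have $I[X;Y\mid A]=\int I(\pi,W)\,d\alpha$, and similarly for $B$. This proves Eq. 5 for finite-valued $Y$. The general case follows by monotone convergence along finer and finer quantizations of the likelihood vector of $Y$. ∎

### A.2 A family of sources

Fix $(X,A,B)$ from Lemma 1 and a number $L>1$. Choose parameters in the following order.

1. Choose positive integers $a$ and $J$. Put $\theta=(L-1)u_A/u_B$ and $b=\theta a$.
2. Choose $0<\eta<\min(1,u_B/4)$. By compactness of $\Delta$, there is a finite set $\hat{\mathcal X}_0\subset\hat{\mathcal X}$ whose Bayes risk is at most $U+\eta$ everywhere. Let $d_0$ be the maximum of $d$ on $\mathcal X\times\hat{\mathcal X}_0$ and let $\zeta=2\eta^2/d_0^2$. Fix an integer $\ell>\ln|\hat{\mathcal X}_0|/\zeta$ and put $\gamma=\ln(\ell/\eta)$.
3. Choose $R=J!\,\ln r$ with $r\ge2$ an integer, so that $e^{R/j}$ is an integer for all $j\le J$.
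4. Choose a large integer $g$. Put $n=(a+J)g$ and $\delta=ag(u_A+\eta)$.

Note that $\ell$ and $\gamma$ do not depend on $R$ or $g$. Below, $o(\cdot)$ refers to $g\to\infty$ and is uniform over channels.

Let $(X_i,A_i,B_i)$, $i\le n$, be independent copies of $(X,A,B)$. Independently, let $\Pi$ be a uniformly random partition of the positions into a texture set $T$ of size $ag$ and groups $G_1,\dots,G_J$ of size $g$. For $j\le J$, the *context* $S_j$ consists of:

- the partition $\Pi$ and the string $\mathbf A_T$;
- for each $l\le j$, the string $\mathbf B_{G_l}$ and a list of $e^{R/j}$ strings in $\mathcal X^{G_l}$, which has $\mathbf X_{G_l}$ at a uniformly random hidden index $N_l$ and independent draws from $\bigotimes_{i\in G_l}B_i$ elsewhere;
- for each $l>j$, the string $\mathbf X_{G_l}$.

Each value of $S_j$ defines a source, namely the conditional law of $\mathbf X$. Under it, the indices $N_1,\dots,N_j$ and the texture letters are all independent. The indices are uniform and the texture letters have laws $A_i$.

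Revealing the indices costs at most $R$ nats and leaves distortion $\sum_{i\in T}U(A_i)$. By Hoeffding's inequality, the source is therefore $(R,\delta)$-compressible, except on a set of contexts whose probability is exponentially small in $g$.

Let $Y$ be generated from $\mathbf X$ by any channel that does not see the context. We consider the conditions

$$I[\mathbf X;Y\mid S_j]\le(1+\varepsilon)R+1,\qquad D[\mathbf X\mid Y,S_j]\le L\delta+1. \tag{$*_j$}$$

### A.3 Low distortion reveals the content

**Lemma 2.** *There is a constant $C$, depending only on $a,L,u_A,u_B$, such that the following holds for large $g$. Under $(*_j)$, for each $l\le j$ one can compute from $(Y,S_j)$ a set of at most $\ell$ indices which misses $N_l$ with probability at most*

$$q_j=b/j+C\eta.$$

*Proof.* The texture letters are independent given $S_j$. Their conditional mutual informations with $Y$ therefore sum to at most $I[\mathbf X;Y\mid S_j]$, which stays bounded as $g\to\infty$. By Pinsker's inequality and the uniform continuity of $U$, they contribute at least $ag\,u_A-o(g)$ to $D[\mathbf X\mid Y,S_j]$.

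Reconstruct each letter by its best estimate in $\hat{\mathcal X}_0$ given $(Y,S_j)$, with a fixed rule for ties. Say that a string $\hat{\mathbf x}$ *fits* a string $\mathbf v$ on a group if

$$\sum_i d(v_i,\hat x_i)\le g(u_B-2\eta).$$

Let $p$ be the probability that the reconstruction does not fit $\mathbf X_{G_l}$. By symmetry, it is the same for all $l\le j$. Each of these groups contributes at least $pg(u_B-2\eta)-g\eta$ to $D[\mathbf X\mid Y,S_j]$. Hence

$$a u_A+j\big(p(u_B-2\eta)-\eta\big)\le La(u_A+\eta)+o(1).$$

This gives $p\le b/j+C'\eta+o(1)$ with $C'=(4b+2La+2)/u_B$.

It remains to show that few list entries are fitted. With probability $1-o(1)$ we have $\sum_{i\in G_l}U(B_i)\ge g(u_B-\eta)$. Condition on $\Pi$ and on such a value of $\mathbf B_{G_l}$. The list entries are then independent draws from $\bigotimes_iB_i$.

A fixed $\hat{\mathbf x}\in\hat{\mathcal X}_0^{G_l}$ has expected distortion at least $g(u_B-\eta)$ against each entry. By Hoeffding's inequality, it fits that entry with probability at most $e^{-\zeta g}$. The probability that some $\hat{\mathbf x}$ fits $\ell$ or more entries is thus at most

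$$|\hat{\mathcal X}_0|^g\,e^{R\ell}\,e^{-\zeta\ell g}=o(1).$$

Output the indices of the entries fitted by the reconstruction, keeping at most $\ell$ of them. The claim follows with $C=C'+1$. ∎

### A.4 Revealing the content requires paying for texture

Define the information spent on texture,

$$\Phi=I[\mathbf X_T;Y\mid\Pi,\mathbf A_T,\mathbf X_{T^c}].$$

Let $\mathbf V=\mathbf X_{G_1}$ and $\Gamma=(\Pi,\mathbf A_T,\mathbf B_{G_1},\mathbf X_{(T\cup G_1)^c})$. Define the information density of one content group,

$$\xi=\ln\frac{P(\mathbf V\mid Y,\Gamma)}{P(\mathbf V\mid\Gamma)}.$$

Neither $\Phi$ nor $\xi$ involves the lists, so neither depends on $j$.

**Lemma 3.** *For every channel,*

$$\Phi\ \ge\ a\,\mathbb E\xi\ \ge\ a\big(\mathbb E(\xi+\gamma)^+-\gamma-1\big).$$

*Proof.* For a position $i$ and a set $E$ of other positions, let $Z_{i,E}$ consist of $\mathbf A_E$ and all letters outside $E\cup\{i\}$. Let $\phi_t$ be the average of

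$$I[X_i;Y\mid A_i,Z_{i,E}]=I[X_i;(Y,Z_{i,E})\mid A_i]$$

over all pairs $(i,E)$ with $|E|=t$. The equality holds because $Z_{i,E}$ is independent of $(X_i,A_i)$.

Enlarging $E$ replaces a letter by side information that can be generated from that letter. By data processing, $\phi_t$ is nonincreasing in $t$. Revealing the letters of $T$ in random order, the chain rule gives

$$\Phi=\sum_{t=0}^{ag-1}\phi_t\ \ge\ ag\,\phi_{ag}.$$

Now fix $\Pi$ and expand $I[\mathbf V;Y\mid\Gamma]$ by the chain rule. The letters of $\mathbf V$ are independent given $\Gamma$, so conditioning the term for $X_i$ on all other letters of $\mathbf V$ can only increase it. That term is therefore at most

$$I[X_i;(Y,Z_{i,T})\mid B_i]\le I[X_i;(Y,Z_{i,T})\mid A_i].$$

Here we used Eq. 5, which applies because $(Y,Z_{i,T})$ is conditionally independent of $(A_i,B_i)$ given $X_i$. Summing over $i\in G_1$ and averaging over $\Pi$ gives $\mathbb E\xi\le g\,\phi_{ag}$. This proves the first inequality.

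For the second, $\mathbb E e^{-\xi}\le1$ implies $\mathbb E\xi^-\le1$, and $(\xi+\gamma)^+\le\xi+\xi^-+\gamma$. ∎

**Lemma 4.** *For large $g$, condition $(*_j)$ implies*

$$P(\xi+\gamma>R/j)\ge1-q_j-\eta, \tag{6}$$

*and condition $(*_J)$ implies*

$$\Phi\le\min\big\{(1+\varepsilon)R,\ (\varepsilon+q_J)R+J\ln(2\ell)\big\}+1. \tag{7}$$

*Proof.* The context $S_j$ can be generated from $\Gamma$, the first list and independent randomness. Consider the reference law under which $Y$ is instead drawn from $P_{Y\mid\Gamma}$, independently of this list, of $N_1$ and of that randomness. The true law of these variables has density $e^\xi$ with respect to the reference law.

Under the reference law, $N_1$ is uniform and independent of $(Y,S_j)$. The set from Lemma 2 then contains $N_1$ with probability at most $\ell e^{-R/j}$. Under the true law, we therefore have

$$1-q_j\le P(\xi>R/j-\gamma)+e^{R/j-\gamma}\,\ell e^{-R/j}.$$

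The last term equals $\eta$, which proves Eq. 6.

Let $\mathbf N=(N_1,\dots,N_J)$. Since $Y$ is generated from $\mathbf X$ alone,

$$I[\mathbf X;Y\mid S_J]=I[\mathbf N;Y\mid S_J]+I[\mathbf X_T;Y\mid\mathbf N,S_J]=I[\mathbf N;Y\mid S_J]+\Phi.$$

For the last step, note that $(\mathbf N,S_J)$ determines $\mathbf X_{T^c}$. Given $\Pi$ and $\mathbf X_{T^c}$, the lists, the indices and $\mathbf B_{T^c}$ are independent of $(\mathbf X_T,\mathbf A_T,Y)$.

Lemma 2 and Fano's inequality for lists give $H[N_l\mid Y,S_J]\le\ln(2\ell)+q_JR/J$. Hence

$$I[\mathbf N;Y\mid S_J]\ge\max\{0,\ (1-q_J)R-J\ln(2\ell)\},$$

and Eq. 7 follows from $(*_J)$. ∎

### A.5 Completing the proof

**Theorem 1.** $\ 1+\kappa/(2\varepsilon)\le L(\varepsilon)\le\kappa+\kappa/(2\varepsilon)$.

*Proof.* For the upper bound, assume $\kappa<\infty$ and let $k>\kappa$. Given $(n,R,\delta)$ and $\eta>0$, choose $\iota$ satisfying Eq. 4 and put $\delta'=\delta+n\eta$. By Eq. 3, every $(R,\delta)$-compressible source has $I[\mathbf X;Y_s]\le R+s\delta'$.

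Draw $s$ uniformly from $[0,s_*]$ with $s_*=2\varepsilon R/\delta'$, and let $Y=(s,Y_s)$. Then $I[\mathbf X;Y]\le(1+\varepsilon)R$. By Eqs. 2 and 4,

$$D[\mathbf X\mid Y]\le k\,\frac{I[\mathbf X;Y_{s_*}]}{s_*}+n\eta\le k\Big(1+\frac1{2\varepsilon}\Big)\delta'+n\eta. \tag{8}$$

Since $\eta$ can be arbitrarily small compared with $\delta/n$, and $k$ arbitrarily close to $\kappa$, the upper bound follows.

For the lower bound, let $L>1$ have the property in Definition 1, and let $0<k<\kappa$. Apply the channel for $(n,R,\delta)$ to the sources of Appendix A.2. Exceptional contexts have exponentially small probability, and their rate and distortion are $O(g)$. Averaging Eq. 1 over contexts shows that $(*_j)$ holds for all $j\le J$ once $g$ is large.

We integrate the tail of $\xi+\gamma$ over the intervals $(R/(j+1),R/j]$ and apply Eq. 6:

$$\mathbb E(\xi+\gamma)^+\ge R\sum_{j=1}^J\frac{(1-q_j-\eta)^+}{j(j+1)}.$$

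Together with Lemma 3 and Eq. 7, this gives

$$\varepsilon+q_J+\frac{J\ln(2\ell)+1+a(\gamma+1)}{R}\ \ge\ a\sum_{j=1}^J\frac{(1-q_j-\eta)^+}{j(j+1)}.$$

This inequality no longer involves $g$ or the channel. Let $R\to\infty$, then $\eta\to0$, and then $J\to\infty$. We obtain

$$\varepsilon\ge a\sum_{j\ge1}\frac{(1-\theta a/j)^+}{j(j+1)}.$$

As $a\to\infty$, the right-hand side converges to

$$\int_\theta^\infty\Big(1-\frac\theta x\Big)\frac{dx}{x^2}=\frac1{2\theta}.$$

Hence $L-1=\theta u_B/u_A\ge k/(2\varepsilon)$. Letting $k\uparrow\kappa$ completes the proof, including the case $\kappa=\infty$. ∎

## B Proof of Theorem 2

For $x\ne x'$, let $\pi_p$ put mass $1-p$ on $x$ and mass $p$ on $x'$. For an information function $\iota$, write $\sigma(x,x')=\iota(\pi_{1/2})$.

**Lemma 5.** *The function $\sigma$ is a squared Euclidean distance between images of the points of $\mathcal X$. Moreover,*

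$$4p(1-p)\,\sigma(x,x')\le\tfrac12\big(\iota(\pi_p)+\iota(\pi_{1-p})\big).$$

*Proof.* Up to the factor $\nu$, $\sigma(x,x')$ is the Jensen–Shannon divergence between $W(\cdot\mid x)$ and $W(\cdot\mid x')$. The square root of this divergence embeds isometrically in Hilbert space (Fuglede and Topsøe, 2004).

Let $X\sim\pi_{1/2}$, let $Y$ be its output under $W$, and let $S$ be $X$ flipped independently with probability $p$. The strong data processing inequality for the binary symmetric channel states that $I[Y;S]\le(1-2p)^2I[Y;X]$ (Ahlswede and Gács, 1976). Thus

$$I[X;Y\mid S]=I[X;Y]-I[S;Y]\ge4p(1-p)\,I[X;Y].$$

Multiplying by $\nu$ gives the claim. ∎

*Proof of Theorem 2.* We begin with the upper bounds in (a) and (b). If $X,X'$ are independent with law $\pi$, then

$$\operatorname{Var}_\pi F\le\min_{\hat x}\mathbb E|F(X)-F(\hat x)|^2\le U(\pi)\le\mathbb E\,d(X,X')\le2c^2\operatorname{Var}_\pi F. \tag{9}$$

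Since $\operatorname{Var}_\pi F$ is a uniform limit of information functions, $\kappa\le2c^2$.

For Gaussian diffusion, Eqs. 2 and 3 hold with $\iota(\pi)=\operatorname{Var}_\pi F$. Hence Eq. 8 holds with $k=2c^2$ and $\eta=0$. A posterior sample incurs distortion $\mathbb E\,d(X,X')$ at a letter with posterior $\pi$. By Eq. 9, it obeys the same bound.

For the lower bounds, let $k>\kappa$ and let $\iota$ satisfy Eq. 4.

(a) The triangle inequality gives $U(\pi_p)=\min(p,1-p)\,d(x,x')$. For $0<p<1/2$, Eq. 4 and Lemma 5 yield

$$\frac{d(x,x')/2-\eta}{k}\le\sigma(x,x')\le\frac{p\,d(x,x')+\eta}{4p(1-p)}.$$

Since $\sigma$ is a squared Euclidean distance, letting $\eta\to0$ gives $c^2\le k/(2(1-p))$. Letting $p\to0$ and $k\downarrow\kappa$ gives $2c^2\le\kappa$.

(b) Here $d(x,x')/4\le U(\pi_{1/2})\le d(x,x')/2$. Therefore $(d/4-\eta)/k\le\sigma\le d/2+\eta$, which gives $c^2\le2\kappa$.

(c) Here $U(\pi_{1/2})=\|x-x'\|^2/4$, attained at the midpoint. The same argument shows that $\kappa$ is at least the squared Euclidean distortion of $(\mathcal X,\|\cdot\|)$.

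The supremum of this Euclidean distortion over finite subsets equals the Banach–Mazur distance $c_*$. This standard fact follows by passing to an ultralimit of the embeddings and differentiating the resulting Lipschitz map (Benyamini and Lindenstrauss, 2000, Chapter 7).

Conversely, take a linear $F$ with $\|x\|/c_*\le|Fx|\le\|x\|$. Then

$$\operatorname{Var}_\pi F\le U(\pi)\le\mathbb E\|X-\mathbb EX\|^2\le c_*^2\operatorname{Var}_\pi F,$$

so $\kappa\le c_*^2$. ∎

For the last example of Section 5, $U(\pi_{1/2})$ is $0$ for adjacent letters and $1/2$ for the pair $\{1,4\}$. Eq. 4 and the triangle inequality for $\sqrt\sigma$ give $\sigma(1,4)\le9\eta$, and hence $1/2\le(9k+1)\eta$. This fails for small $\eta$, so $\kappa=\infty$.

## C Proof of Theorem 3

**Lemma 6.** *If $1<L<1+\kappa/(4(1+\varepsilon))$, then the parameters of Appendix A.2 can be chosen so that no channel satisfies $(*_J)$.*

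*Proof.* Choose $k<\kappa$ large enough that $\theta<1/(4(1+\varepsilon))$. Then $t(1-\theta t)>1+\varepsilon$ at $t=2(1+\varepsilon)$, and hence also at some rational $t=a/J$.

If $(*_J)$ holds and $g$ is large, Lemmas 3 and 4 give

$$(1+\varepsilon)R+1\ \ge\ \Phi\ \ge\ R\,t\big(1-\theta t-(C+1)\eta\big)-a(\gamma+1).$$

This is false when $\eta$ is small and $R$ is then chosen large. ∎

**Theorem 3.** *With menus of size $Q_n$, where $\ln Q_n=o(n)$, every achievable $L$ is at least $1+\kappa/(4(1+\varepsilon))$.*

*Proof.* Suppose a smaller $L$ is achievable. We may assume $L>1$. Fix the pair $(\mathbf X,S)=(\mathbf X,S_J)$ from Lemma 6, and take $m$ independent copies $(\mathbf X^t,S^t)$, $t\le m$. In this proof, $o(\cdot)$ refers to $m\to\infty$.

By the law of large numbers, the conditional law of $\mathbf X^{1:m}$ given $S^{1:m}$ is $(mR,m\delta)$-compressible with probability $1-o(1)$. Let $\Theta$ be the menu item selected for this source, chosen arbitrarily in the exceptional case. Let $Y$ be the output of the selected channel. Then $\Theta$ is independent of $\mathbf X^{1:m}$ given $S^{1:m}$, and

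$$I[\mathbf X^{1:m};Y\mid S^{1:m},\Theta]\le m(1+\varepsilon)R+o(m),\qquad D[\mathbf X^{1:m}\mid Y,S^{1:m},\Theta]\le mL\delta+o(m).$$

Following Kaspi (1985), put $Z_t=(\Theta,Y,\mathbf X^{<t},S^{>t})$. By Bayes' rule, the posterior of $\mathbf X^t$ given $(Z_t,S^t,S^{<t})$ does not depend on $S^{<t}$. The chain rule and the concavity of $U$ therefore give

$$\sum_tI[\mathbf X^t;Z_t\mid S^t]=I[\mathbf X^{1:m};Y\mid S^{1:m},\Theta],$$

$$\sum_tD[\mathbf X^t\mid Z_t,S^t]\le D[\mathbf X^{1:m}\mid Y,S^{1:m},\Theta].$$

Since $Y$ is generated from $(\Theta,\mathbf X^{1:m})$ and the copies are independent, we also have

$$\sum_tI[S^t;Z_t\mid\mathbf X^t]\le\sum_tI[S^t;\Theta\mid\mathbf X^{1:m},S^{>t}]\le\ln Q_{mn}=o(m).$$

Choose $t$ uniformly at random and put $(\mathbf X,S,Z)=(\mathbf X^t,S^t,(t,Z_t))$. Then

$$I[\mathbf X;Z\mid S]\le(1+\varepsilon)R+o(1),\qquad D[\mathbf X\mid Z,S]\le L\delta+o(1),\qquad I[S;Z\mid\mathbf X]=o(1).$$

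Let $Z'$ be drawn from $P_{Z\mid\mathbf X}$ without access to $S$. By Pinsker's inequality, the laws of $(\mathbf X,S,Z)$ and $(\mathbf X,S,Z')$ are within $o(1)$ in total variation.

On the fixed finite set $\mathcal X^n$, both conditional entropy and $D[\mathbf X\mid\cdot\,]$ are uniform limits of Bayes risks for bounded losses. They are therefore uniformly continuous in total variation, whatever the alphabet of the observation. For large $m$, the channel from $\mathbf X$ to $Z'$ thus satisfies $(*_J)$, contradicting Lemma 6. ∎
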